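# A Sharp Rate Condition for Solving the Gauss-Newton Subproblem of Scalar Mixed-Integer Optimal Control in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The decomposition algorithm of Bürger et al. (2023) rounds a relaxed control by solving a Mixed-Integer Quadratic Program (MIQP) built from the Gauss-Newton approximation. We ask which dynamics make this MIQP easy. We consider tracking problems with one state, one additive binary input and linear input costs, without state constraints or continuous controls. They are discretized by the Euler method on $N$ intervals of a fixed horizon $T$. The local decay rate may vary in time within a fixed interval $[\mu_1,\mu_2]$ with $\mu_1<\mu_2$. Without combinatorial constraints, the MIQP can be solved exactly in $O(N^3)$ operations if $\mu_1\ge0$ and $\mu_2\int_0^Te^{-2\mu_1t}\,dt\le1$, and it is NP-hard otherwise. A minimum uptime of two or more steps makes it NP-hard for every such interval. In all of these cases, it has a fully polynomial approximation scheme. Without uptime constraints, exact tractability extends to a class of single-input linear systems of arbitrary dimension. Under an additional curvature bound, it also extends to the original scalar nonlinear problem.

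*Key words:* Mixed-integer optimal control; Gauss-Newton approximation; computational complexity; submodularity

## 1 Introduction

### 1.1 Background and motivation

A common way to treat a Mixed-Integer Optimal Control Problem (MIOCP) is to solve its relaxation and round the result. The Combinatorial Integral Approximation (CIA) of Sager et al. (2011) rounds without regard to the dynamics. Bürger et al. (2023) instead minimize a Gauss-Newton (GN) model of the objective. The resulting GN-MIQP gave better controls in their experiments, but it was slower. In their energy system study, rounding took 330 s instead of 0.02 s.

For one binary input, the CIA problem is solvable in polynomial time by dynamic programming over the number of activations, also with uptime constraints, cf. Bestehorn et al. (2021). The GN-MIQP inherits its Hessian from the linearized dynamics, so its difficulty may depend on the system. This suggests the question studied here: *for which dynamics can the Gauss-Newton step be carried out exactly in polynomial time?*

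### 1.2 Relevant literature

The GN step has been embedded in a sequential method (Ghezzi et al., 2024), and related MIQPs have been simplified by relaxing the tail of the horizon (Nurkanović, 2026). Exact methods for least squares control with finitely many input values usually rely on tree search (Geyer and Quevedo, 2014). Lee et al. (2024) and Choi et al. (2026) give polynomial algorithms for MIQPs with the same Hessian structure as ours. There, a binary variable switches on an input of free magnitude, whereas our input has fixed magnitude. Mousa et al. (2017) prove NP-completeness for scalar systems with constant-rate modes, state bounds and switching costs.

For one state, the GN objective is a *half-product*. Minimizing general half-products is NP-hard and admits approximation schemes (Badics and Boros, 1998; Kellerer and Strusevich, 2013). Polynomial cases are known when one of the two factor sequences is constant (Engels et al., 2003). These results do not decide our question, because the dynamics couple the two factors and make both vary slowly.

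Our positive results use submodularity in the cumulative input. This is the multimodularity of Hajek (1985), see also Murota (2005), and it is related to the treatment of convex repulsive interactions by Hubbard (1978). We are not aware of an earlier classification of the GN-MIQP by properties of the dynamics.

### 1.3 Contribution

For the scalar problem class of Section 2, we determine the complexity of the GN-MIQP for every horizon, every nondegenerate interval of decay rates, and every minimum uptime. The boundary between the polynomial and the NP-hard case is explicit, and stability alone does not decide it. We also show that the hardness concerns exact solution only, and we give two extensions of the polynomial case. The work is theoretical and contains no numerical experiments.

### 1.4 Outline

Section 2 introduces the problem and states the classification. Sections 3 and 4 prove its two parts. Section 5 treats approximate solutions, Section 6 contains the extensions, and Section 7 concludes.

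## 2 The Gauss-Newton subproblem for one binary input

### 2.1 Problem formulation

Fix rationals $T>0$ and $\mu_1<\mu_2$ and an integer $\tau\ge1$. Let $h=T/N$ with $h\mu_2<1$. For a given initial state $\xi_0$, we consider

$$
\min_{y\in\mathbf B_\tau\cap\mathbb Z^N}\ J_{\rm NLP}(y):=\sum_{k=1}^N\Big(\tfrac12(\xi_k-r_k)^2+p_ky_k\Big),\qquad \xi_k=\xi_{k-1}+h\big(f_k(\xi_{k-1})+y_k\big). \tag{1}
$$

The functions $f_k$ are twice continuously differentiable. We assume that the *decay rate* $-f_k'$ lies in $[\mu_1,\mu_2]$ at all states reachable with $y\in[0,1]^N$. The polyhedron

$$
\mathbf B_\tau=\{y\in[0,1]^N : y_k\ge y_{k-1}-y_{k-j}\ \text{ for } 1\le k\le N,\ 2\le j\le\tau\},
$$

with $y_k=0$ for $k\le0$, imposes a minimum uptime of $\tau$ steps. For $\tau=1$, it is the unit cube.

Let $(y^*,\xi^*)$ solve the relaxation of (1), with or without the uptime constraints. Put $a_k=1+hf_k'(\xi^*_{k-1})$ and $c=h^{-2}\nabla J_{\rm NLP}(y^*)$. The GN distance of Bürger et al. (2023) then equals $h^2d(y)$, where

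$$
d(y)=\tfrac12\sum_{k=1}^Nx_k^2+c^\top(y-y^*),\qquad x_k=a_kx_{k-1}+y_k-y_k^*,\qquad x_0=0. \tag{2}
$$

We denote by $\mathrm{GN}(T,\mu_1,\mu_2,\tau)$ the problem of finding a minimizer of $d$ on $\mathbf B_\tau\cap\mathbb Z^N$. Its input consists of rational vectors $a,y^*,c$ of length $N$ such that

- $a_k\in[1-h\mu_2,\,1-h\mu_1]$ for all $k$,
- $y^*\in[0,1]^N$, and $c^\top(y-y^*)\ge0$ for all $y\in\mathbf B_\tau$.

The last inequality is the first-order optimality condition of the relaxation.

### 2.2 Notational simplifications

We define $u_0=1$ and

$$
u_k=\frac1{a_1\cdots a_k},\qquad S_k=\sum_{l=k}^Nu_l^{-2},\qquad v_k=u_kS_k,\qquad v_{N+1}=0 .
$$

The state and the Hessian $H$ of $d$ are then given by

$$
x_k=\frac1{u_k}\sum_{j\le k}u_j(y_j-y_j^*),\qquad H_{jk}=u_jv_k\quad(j\le k). \tag{3}
$$

Finally, we write $I_T=\int_0^Te^{-2\mu_1t}\,dt$.

### 2.3 Classification

**Theorem 1.** Let $T>0$, $\mu_1<\mu_2$ and $\tau\ge1$ be fixed as above.

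(a) If

$$
\tau=1,\qquad \mu_1\ge0,\qquad \mu_2I_T\le1, \tag{4}
$$

then $\mathrm{GN}(T,\mu_1,\mu_2,\tau)$ can be solved with $O(N^3)$ arithmetic operations on numbers of polynomial size.

(b) In every other case, $\mathrm{GN}(T,\mu_1,\mu_2,\tau)$ is NP-hard. This already holds for instances that arise from (1) with linear $f_k$ and a unique relaxed solution.

For $\tau=1$ and $\mu_1>0$, condition (4) holds on every horizon exactly if $\mu_2\le2\mu_1$, i.e., if the decay rate varies by at most a factor of two. For $\mu_2>2\mu_1$, the problem is polynomial up to the critical horizon

$$
T_{\rm c}=\frac1{2\mu_1}\ln\frac{\mu_2}{\mu_2-2\mu_1}
$$

and NP-hard beyond it.

The scalar example of Bürger et al. (2023) has $\tau=3$ and a decay rate of about $-1.47$ near its reference. It thus belongs to a class that is hard for two independent reasons. Since our hard instances have time-varying dynamics, this is a statement about the class and not about that particular system.

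## 3 Exact solution in polynomial time

We first collect known tools and then verify that they apply under (4).

### 3.1 Results from submodular optimization

We describe a control by its cumulative sums $Y_k=y_1+\dots+y_k$, with $Y_0=0$. A *window constraint* is an integer upper or lower bound on some difference $Y_k-Y_j$. The binary controls that satisfy a given list of window constraints form a set $\mathcal Y$ of vectors $Y$. This set is closed under the componentwise maximum $\vee$ and minimum $\wedge$.

If a function of $y$ has Hessian $H$, its mixed derivative with respect to $Y_j$ and $Y_k$ is

$$
\Delta_{jk}=H_{jk}-H_{j+1,k}-H_{j,k+1}+H_{j+1,k+1},\qquad j<k,
$$

where entries with index $N+1$ are zero.

**Lemma 1.** Let $F$ be twice continuously differentiable on $[0,1]^N$, with $\Delta_{jk}\le0$ everywhere for all $j<k$. Let $\mathcal Y\neq\emptyset$. Then:

1. $F(Y\vee Y')+F(Y\wedge Y')\le F(Y)+F(Y')$ for all $Y,Y'\in\mathcal Y$.
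2. $F$ can be minimized on $\mathcal Y$ with polynomially many evaluations and arithmetic operations.
3. If $F$ is quadratic, it can be minimized on $\mathcal Y$ by one minimum cut in a graph with at most $N(N+1)/2+2$ nodes.

*Proof.* The points $Y\wedge Y'+s(Y-Y')^++t(Y'-Y)^+$ with $s,t\in[0,1]$ correspond to controls in $[0,1]^N$, because the four corners do. The two directions are nonnegative and have disjoint supports. Hence the mixed derivative of $F$ in $s$ and $t$ is nonpositive, and integration gives the first claim.

Next, introduce binary variables $Y_{k,s}=[Y_k\ge s]$ for $1\le s\le k$. Their ordering and all bounds on $Y_k-Y_j$, including $0\le Y_k-Y_{k-1}\le1$, are implications between these variables or fix some of them. A submodular function on a set family defined by implications can be minimized with polynomially many evaluations and operations (Schrijver, 2000). This is the second claim.

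For the third claim, substitute $Y_k=\sum_sY_{k,s}$ and $Y_k^2=\sum_s(2s-1)Y_{k,s}$. This gives a quadratic function of binary variables whose mixed coefficients are nonpositive. Such a function is minimized by one minimum cut with a node per variable, where implications become arcs of infinite capacity (Picard and Ratliff, 1975; Ishikawa, 2003). □

### 3.2 Implications for the GN-MIQP

For a Hessian of the form (3), we have

$$
\Delta_{jk}=(u_{j+1}-u_j)(v_{k+1}-v_k). \tag{5}
$$

This number measures the interaction between postponing an activation at step $j$ and postponing one at step $k$.

**Lemma 2.** If $\mu_1\ge0$ and $\mu_2I_T\le1$, then $u$ is nondecreasing and $v$ is nonincreasing.

*Proof.* The first claim follows from $0<a_k\le1$. For $k<N$, the identities $S_k=u_k^{-2}+S_{k+1}$ and $u_k=a_{k+1}u_{k+1}$ give

$$
u_k(v_k-v_{k+1})=1-a_{k+1}(1-a_{k+1})\sum_{l>k}\Big(\frac{u_{k+1}}{u_l}\Big)^2 .
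$$

We have $a_l\le e^{-\mu_1h}$ and $1-a_l\le h\mu_2$ for all $l$. Therefore,

$$
a_{k+1}(1-a_{k+1})\sum_{l>k}\Big(\frac{u_{k+1}}{u_l}\Big)^2\le\mu_2\,h\sum_{i=0}^{N-1}e^{-2\mu_1(i+1/2)h}\le\mu_2I_T\le1, \tag{6}
$$

since the midpoint rule underestimates the integral of a convex function. Finally, $v_N>0=v_{N+1}$. □

Lemmas 1 and 2 already give a polynomial algorithm, even with window constraints. Without them, dynamic programming gives the bound in Theorem 1.

*Proof of Theorem 1(a).* Since $y_k^2=y_k$, we can compute numbers $\hat c_k$ such that, up to a constant,

$$
d(y)=\sum_{j<k}u_jv_ky_jy_k+\sum_k\hat c_ky_k .
$$

Define

$$
W_k(s)=\min_{y_k,\dots,y_N\in\{0,1\}}\ \sum_{l=k}^N\Big(v_l\Big(s+\sum_{k\le j<l}u_jy_j\Big)+\hat c_l\Big)y_l .
$$

We seek $W_1(0)$. We have $W_{N+1}=0$ and

$$
W_k(s)=\min\{W_{k+1}(s),\ W_{k+1}(s+u_k)+v_ks+\hat c_k\}. \tag{7}
$$

We claim that each $W_k$ has at most $N(N+1)/2+1$ affine pieces. Use cumulative sums that start at step $k$, and write the objective in $W_k(s)$ as $G(Y)+s\,\omega(Y)$. On binary controls, $G$ agrees with a quadratic function whose Hessian is a trailing principal submatrix of $H$. It is therefore submodular by (5) and Lemmas 1 and 2. In particular, there is a largest minimizer for each $s$. The function $\omega(Y)=\sum_l(v_l-v_{l+1})Y_l$ is linear and nondecreasing.

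Let $s<s'$, and let $Y$ and $Y'$ be the largest minimizers for $s$ and $s'$. We have

$$
\omega(Y\vee Y')-\omega(Y)=\omega(Y')-\omega(Y\wedge Y')\ge0 .
$$

Together with the submodularity of $G$, this gives

$$
(G+s\omega)(Y\vee Y')+(G+s'\omega)(Y\wedge Y')\le(G+s\omega)(Y)+(G+s'\omega)(Y').
$$

Thus $Y\vee Y'$ is a minimizer for $s$, which implies $Y'\le Y$. The largest minimizers therefore form a chain. Since $\sum_lY_l$ is an integer between $0$ and $N(N+1)/2$, the claim follows.

Each step of (7) merges two sorted lists of $O(N^2)$ pieces, so all $W_k$ are obtained in $O(N^3)$ operations. Every piece is the cost of one binary sequence, so all numbers have polynomial size. A forward pass through (7) yields a minimizer. □

A nonzero initial value $x_0$ in (2) only shifts the argument of $W_1$ and adds a term independent of $y$. Under (4), the explicit solution of the GN-MIQP as a function of $x_0$ therefore needs at most $N(N+1)/2+1$ of the $2^N$ binary sequences.

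## 4 NP-hardness in all other cases

We now assume that (4) fails and reduce from PARTITION (Karp, 1972). Given positive integers $w_1,\dots,w_n$, this problem asks for $z\in\{\pm1\}^n$ with $\sum_iz_iw_i=0$. We may assume that every solution also satisfies $\sum_iz_i=0$. To achieve this, append as many zeros as there are items, and add one plus the original total weight to every item.

Each sign $z_i$ will select one of two switching patterns. We then choose the decay rates so that the interactions between the patterns form a perfect square.

### 4.1 Switching patterns

We write binary sequences as words, with exponents denoting repetition. Define two patterns of common length $L$ by

$$
\begin{array}{lll}
y^+=100, & y^-=001, & \text{if }\tau=1,\\
y^+=1\,0^{\tau^2}1^{\tau-1},\quad & y^-=0^{\tau^2-\tau}1^{\tau}0^{\tau},\quad & \text{if }\tau\ge2 .
\end{array}
$$

Their difference $\delta=y^+-y^-$ satisfies

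$$
\delta_1=1,\qquad\delta_2=0,\qquad\sum_k\delta_k=0,\qquad m:=\sum_kk\delta_k=\begin{cases}-2,&\tau=1,\\0,&\tau\ge2.\end{cases} \tag{8}
$$

Indeed, for $\tau\ge2$ the positions of the ones add up to $(2\tau^3-\tau^2+\tau)/2$ in both patterns.

Put $\Lambda=4nL^3$ and $M=nL+(n+1)\Lambda$. Let $N=N_0M^4$, where the integer $N_0$ is a sufficiently large constant. For $z\in\{\pm1\}^n$, define

$$
y(z)=1^\Lambda\,y^{z_1}\,1^\Lambda\,y^{z_2}\cdots y^{z_n}\,1^\Lambda\,1^{N-M}.
$$

All these controls lie in $\mathbf B_\tau$, and so does their average, which we take as $y^*$. Let $k_i$ be the first position of the $i$th pattern block, and let $\delta^i\in\mathbb R^N$ be the copy of $\delta$ in that block. Then

$$
y(z)-y^*=\tfrac12\sum_iz_i\delta^i .
$$

We call a position *free* if $y_k^*=1/2$ and *fixed* otherwise. We set $c_k=0$ at free positions, $c_k=\Lambda$ where $y_k^*=0$, and $c_k=-\Lambda$ where $y_k^*=1$. Then $c^\top(y-y^*)\ge0$ on the whole unit cube.

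**Lemma 3.** Let $y\in\mathbf B_\tau\cap\mathbb Z^N$ agree with $y^*$ at all fixed positions. If each block of $y$ contains as many ones as $y^+$, then $y=y(z)$ for some $z$.

*Proof.* For $\tau=1$, exactly one of the two free positions of a block is active. For $\tau\ge2$, the $\tau$ positions at which $y^-$ is active lie between two fixed zeros. By the uptime constraint, they are all active or all inactive. The block has exactly $\tau$ other free positions and contains $\tau$ ones. It therefore equals $y^-$ in the first case and $y^+$ in the second. □

### 4.2 Choice of the decay rates

Choose a rational $\alpha\in(\mu_1,\mu_2)\setminus\{0\}$. If $\tau=1$, we also require

$$
1/\alpha<I_T. \tag{9}
$$

This is possible because (4) fails. If $\mu_1<0$, take $\alpha<0$. Otherwise $\mu_2I_T>1$, and we take $\alpha$ close to $\mu_2$.

Constants in the $O$-notation below depend only on $T,\mu_1,\mu_2,\tau,\alpha$. The quantity $hM^4=T/N_0$ can be made as small as needed. We put

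$$
\gamma=\alpha h,\qquad\eta=\frac{|\gamma|^3}{\sum_iw_i},\qquad U_i=\sum_k\delta^i_ku_k,\qquad V_i=\sum_k\delta^i_kv_k .
$$

**Lemma 4.** There are positive numbers $u_1,\dots,u_N$ and $\rho\ge1$ with the following properties.

1. The decay rates $(1-a_k)/h$ given by $a_k=u_{k-1}/u_k$ are $\alpha+O(hM^3)$ for $k\le M$ and equal $\mu_1$ for $k>M$. Moreover, $u_k=1+O(hM)$ for $k\le M$.
2. $U_i=\gamma m+\eta w_i$ and $V_i=\rho U_i$ for all $i$.

All $u_k$ are rational, except for the $u_{k_i+1}$, whose squares are rational. These rationals can be computed in polynomial time.

*Proof.* Let $\sigma=1/\gamma-M$ if $\tau=1$, and let $\sigma=0$ otherwise. We first choose $u_1,\dots,u_M$ such that the numbers

$$
R_i=\sum_k\delta^i_k\,u_k\Big(\sigma+\sum_{l=k}^Mu_l^{-2}\Big)
$$

vanish.

We start from $u_k=1+\gamma k$. Then $u_ku_l^{-2}=1+\gamma(k-2l)+O(h^2M^2)$, and summation over $l$ gives

$$
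u_k\Big(\sigma+\sum_{l=k}^Mu_l^{-2}\Big)=\sigma(1+\gamma k)+(1-\gamma M)(M+1-k)+O(h^2M^3).
$$

The main term is affine in $k$, and its slope is zero if $\tau=1$. In both cases, (8) therefore yields $R_i=O(h^2M^3)$.

Next, we add $\eta w_i$ to $u_{k_i}$ for every $i$. This gives $U_i=\gamma m+\eta w_i$. The additions sum to $|\gamma|^3$ and $\sigma=O(1/h)$, so $R_i=O(h^2M^3)$ remains true.

Finally, we change $u_{k_i+1}$ such that $u_{k_i+1}^{-2}$ increases by an amount $\zeta_i$. Since $\delta_2=0$, this leaves all $U_i$ unchanged. It changes $R_i$ by exactly

$$
u_{k_i}\zeta_i+U_i\sum_{i'>i}\zeta_{i'} .
$$

Requiring that all $R_i$ vanish is thus a rational linear system for $\zeta$. Its matrix differs from the identity by $O(hM)$ in the row-sum norm. Hence it has a unique solution, and $\zeta_i=O(h^2M^3)$.

We now have $u_k=1+\gamma k+O(h^2M^3)$ for $k\le M$. The corresponding decay rates are $(u_k-u_{k-1})/(hu_k)=\alpha+O(hM^3)$. For $k>M$, we set $u_k=u_{k-1}/(1-h\mu_1)$. This proves the first property.

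Since $S_k=S_{M+1}+\sum_{l=k}^Mu_l^{-2}$ for $k\le M$, we obtain

$$
V_i=R_i+\rho U_i=\rho U_i,\qquad\rho:=S_{M+1}-\sigma .
$$

A Riemann sum gives $hS_{M+1}=I_T+O(hM)$. Up to an error $O(hM)$, the number $h\rho$ therefore equals $I_T-1/\alpha$ if $\tau=1$ and $I_T$ if $\tau\ge2$. By (9), both constants are positive. Hence $\rho\ge1$ for large $N_0$. □

For large $N_0$, all these decay rates lie in $[\mu_1,\mu_2]$.

### 4.3 Correctness of the reduction

*Proof of Theorem 1(b).* We first show that every minimizer has the form $y(z)$. For any control $y$, put $Z_k=\sum_{j\le k}(y_j-y_j^*)$. By (3) and Lemma 4,

$$
x_k=Z_k+O(hM^2)\qquad(k\le M). \tag{10}
$$

For $y=y(z)$, we have $|Z_k|\le L/2$ inside the blocks and $Z_k=0$ outside. In particular, $x_M=O(hM^2)$, so the steps after $M$ contribute $O(Nh^2M^4)=O(hM^4)$ to $d$. Thus

$$
d(y(z))\le nL^3/4+O(hM^4)<nL^3 .
$$

Let $y$ be any other feasible control. If it differs from $y^*$ at a fixed position, then $d(y)\ge\Lambda$. Otherwise, Lemma 3 shows that some block contains the wrong number of ones. On the $\Lambda$ positions after the first such block, $Z_k$ is a nonzero integer. By (10), we get $d(y)\ge\Lambda/4=nL^3$. Hence $y$ is not a minimizer.

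Next, we compare the controls $y(z)$. For $i<i'$, equation (3) and Lemma 4 give

$$
(\delta^i)^\top H\delta^{i'}=U_iV_{i'}=\rho U_iU_{i'} .
$$

Since $z_i^2=1$, there is a number $K$ independent of $z$ such that

$$
d(y(z))=K+\frac\rho8\Big(\sum_iz_iU_i\Big)^2=K+\frac\rho8\Big(\gamma m\sum_iz_i+\eta\sum_iz_iw_i\Big)^2. \tag{11}
$$

The last bracket vanishes if $z$ solves PARTITION. Otherwise its modulus is at least $\eta$. This is clear if $m\sum_iz_i=0$, and in the remaining case the modulus is at least $2|\gamma|-|\gamma|^3\ge\eta$. Solutions and non-solutions are therefore separated by a gap of at least $\eta^2/8$.

To obtain rational data, replace each $u_{k_i+1}$ by a rational approximation with error at most $\eta^2/(N_0M^3)$. Polynomially many bits suffice. The first property in Lemma 4 is preserved, so minimizers still have the form $y(z)$. By (3), the value $d(y(z))$ depends on $u_{k_i+1}$ only through the term $x_{k_i+1}^2/2$. It thus changes by $O(\eta^2/N_0)$, which is less than $\eta^2/32$. Consequently, every minimizer yields a solution of PARTITION whenever one exists.

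Finally, in (1) take $f_k(\xi)=(a_k-1)\xi/h$, let $r$ be the trajectory of $y^*$, and set $p=h^2c$. Then $J_{\rm NLP}(y)-J_{\rm NLP}(y^*)=h^2d(y)$. Hence $y^*$ is the unique relaxed solution, with or without the uptime constraints, and the constructed instance is its GN-MIQP. □

The uptime $\tau$ is counted in steps. If it is instead fixed in physical time, the number of switches is bounded as $N$ grows, and enumeration is polynomial.

## 5 Approximate solution

The gap in (11) is exponentially small. The next result shows that the hardness disappears at any fixed relative accuracy. Its proof uses the standard technique of rounding the state in a dynamic program, as in the approximation schemes for half-products cited above.

**Theorem 2.** For all fixed $T,\mu_1,\mu_2,\tau$ and every $\epsilon\in(0,1)$, one can compute a feasible control for $\mathrm{GN}(T,\mu_1,\mu_2,\tau)$ with $d(y)\le(1+4\epsilon)^2\min d$, in time polynomial in the input size and $1/\epsilon$.

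*Proof.* The minimum is zero only if $y^*$ is binary and feasible, which we can check. Otherwise it is a positive rational of polynomial size. By trying polynomially many powers of two and keeping the best result, we may assume that we know $D$ with $D/2\le\sqrt{\min d}\le D$.

Fix an integer $E\ge e^{|\mu_1|T}$. Define $\hat x$ by the recursion in (2), rounding down after each step to a multiple of $\epsilon D/(EN^2)$. Products of consecutive $a_k$ are at most $E$, so $\|\hat x-x\|_2\le\epsilon D$ for every control. Let $\hat d$ be the objective with $\hat x$ in place of $x$. The linear term is nonnegative on the feasible set, and therefore

$$
\big|\sqrt{\hat d(y)}-\sqrt{d(y)}\big|\le\epsilon D .
$$

An optimal control satisfies $|\hat x_k|\le3D$ for all $k$. Minimizing $\hat d$ under this bound is a shortest path problem in an acyclic graph. A node records $k$, $\hat x_k$ and the current uptime capped at $\tau$, so there are $O(N^3/\epsilon)$ nodes. The resulting control satisfies

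$$
\sqrt{d(y)}\le\sqrt{\min d}+2\epsilon D\le(1+4\epsilon)\sqrt{\min d}.\qquad\square
$$

## 6 Extensions of the polynomial case

### 6.1 Systems with several states

We consider a time-invariant linear model with one binary input, a state of arbitrary dimension, and given $x_0$:

$$
\min_{y\in\{0,1\}^N}\ \sum_{k=1}^N\Big(\tfrac12\|Cx_k-r_k\|_2^2+p_ky_k\Big),\qquad x_k=Ax_{k-1}+By_k . \tag{12}
$$

This is the form of the GN-MIQP for such tracking problems whenever the linearization is time-invariant.

**Theorem 3.** Suppose that one of the following conditions holds.

1. Each component of the impulse response $(CA^iB)_{i\ge0}$ is, up to a constant sign, nonnegative, nonincreasing and convex.
2. $C$ is the identity, and $A$ is symmetric with spectrum in $[0,1]$.

Then (12), with any feasible list of window constraints, is solved by one minimum cut in a graph with at most $N(N+1)/2+2$ nodes.

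*Proof.* Consider one output component with a nonnegative, nonincreasing and convex impulse response $g$. Put $e_0=g_0$ and $e_i=g_i-g_{i-1}$ for $i\ge1$. The input contributes $\sum_{k\le l}e_{l-k}Y_k$ to this output at time $l$. For $i\ge1$, the numbers $e_i$ are nonpositive and have nonincreasing modulus. With $s=k-j\ge1$, the contribution of this component to $\Delta_{jk}$ is

$$
\sum_{i=0}^{N-k}e_ie_{i+s}\le-g_0|e_s|+|e_s|\sum_{i=1}^{N-k}|e_i|=-|e_s|\,g_{N-k}\le0 .
$$

A change of sign of $g$ does not affect this sum. Adding the components and applying Lemma 1 proves the first case.

In the second case, use an orthonormal eigenbasis of $A$. Each output then has an impulse response $\beta\lambda^i$ with $\lambda\in[0,1]$, so the first case applies. The basis is needed only for the proof, since $\Delta_{jk}$ does not depend on it. □

The second condition covers implicit Euler discretizations of the heat equation with a symmetric spatial operator, one on/off source of arbitrary shape, and tracking of the full state. It does not cover the bounds on the number of switches studied by Buchheim et al. (2022).

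### 6.2 The original nonlinear problem

With some room in (4), the nonlinear problem (1) can itself be solved globally.

**Theorem 4.** Let $\tau=1$ and $\mu_1\ge0$. Suppose that $|f_k''(\xi_{k-1})|\le\Gamma$ and $|\xi_k-r_k|\le\bar e$ along all trajectories with $y\in[0,1]^N$. Put $\varepsilon=\Gamma\bar e\min\{T,1/\mu_1\}$, with $1/0=\infty$. If

$$
(1+\varepsilon)\,\mu_2I_T\le1-\varepsilon ,
$$

then a global minimizer of (1) can be found with polynomially many exact evaluations of $J_{\rm NLP}$ and arithmetic operations. Any feasible list of window constraints may be added.

*Proof.* Fix $y\in[0,1]^N$, and define $a_k$ and $u_k$ along its trajectory. Let $\lambda_k$ and $P_k$ be the first and second derivatives, with respect to $\xi_k$, of the tracking cost from stage $k$ on. We have $\lambda_N=\xi_N-r_N$ and $P_N=1$. For $k<N$,

$$
\lambda_k=\xi_k-r_k+a_{k+1}\lambda_{k+1},\qquad P_k=q_k+a_{k+1}^2P_{k+1},\qquad q_k:=1+hf_{k+1}''(\xi_k)\lambda_{k+1}.
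$$

The first recursion gives $h|\lambda_k|\le\bar e\min\{T,1/\mu_1\}$, and hence $|q_k-1|\le\varepsilon$.

For $j\le k$, the Hessian of $J_{\rm NLP}$ has the entries $h^2u_jv_k$, now with $v_k=P_k/u_k$. We have $P_{k+1}\le(1+\varepsilon)\sum_{l>k}(u_{k+1}/u_l)^2$. The estimate (6) therefore gives

$$
u_k(v_k-v_{k+1})=q_k-a_{k+1}(1-a_{k+1})P_{k+1}\ge1-\varepsilon-(1+\varepsilon)\mu_2I_T\ge0
$$

for $k<N$. Moreover, $v_N>0$ and $u$ is nondecreasing. By (5), we have $\Delta_{jk}\le0$ on the whole cube, and Lemma 1 applies. □

## 7 Conclusion and future work

For scalar tracking problems with one binary input and decay rates in a nondegenerate interval, condition (4) separates the GN-MIQPs that can be solved in $O(N^3)$ operations from those that are NP-hard. Hardness arises from unstable rates, from stable rates that vary too much for the given horizon, or from a minimum uptime. It concerns exact optimality only, since every case admits a fully polynomial approximation scheme.

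The hardness proof needs time-varying dynamics. It leaves open the case of an exactly constant rate that is unstable or combined with an uptime constraint, as well as the case of a fixed autonomous nonlinear system. Several binary inputs, state constraints and continuous controls, all of which occur in the energy system of Bürger et al. (2023), are further subjects for study.
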